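# Group Testing with Prior Statistics of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless non-adaptive group testing when the prior statistics stop at order $t$. Item $i$ is defective with a known probability $p_i\le 1/2$, any $t$ items are independent, and nothing else is known. One fixed test matrix must recover the defectives, with error probability at most $1/10$, under every joint distribution having these statistics.

For every fixed $t$ and every probability vector with $\mu=\sum_i p_i\ge1$, we determine the optimal number of tests up to polylogarithmic factors. For $n$ equal priors it is $\min\{n,\mu^{\gamma_t}\}$, where $\gamma_1,\gamma_2,\ldots$ is the sequence $2,\frac32,\frac32,\frac43,\frac54,\ldots$. Deterministic block designs attain this bound.

For equal priors with $\mu=n^\theta$ and fixed $0<\theta<1$, a constant multiple of the entropy suffices if and only if $t=\Omega(\log n)$. In the same regime, if the statistics are only upper bounds on joint probabilities, the optimum is $\Theta(\min\{n,t\mu^{t/(t-1)}\})$, uniformly for $2\le t\le\log_2\mu$.

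## I. Introduction

Group testing, which goes back to Dorfman [1], asks for the defective members of a population of $n$ items. A test reports whether a chosen subset contains a defective.

The non-adaptive problem has two classical versions. In *combinatorial group testing* (CGT), a single matrix must identify every set of at most $d$ defectives. This takes $\min\{n,d^2\}$ tests, up to logarithmic factors [2], [3], [4]. In *probabilistic group testing* (PGT), the items are independent and a small error probability is allowed. Then $O(d\log n)$ tests suffice, where $d$ is now the expected number of defectives [5].

Li, Chan, Huang, Kaced and Jaggi [6] developed PGT for populations in which historical data assign each item its own probability $p_i$. Their benchmark is the entropy $\sum_i h(p_i)$, and their non-adaptive algorithm divides the population into blocks. They assume mutual independence and point out that this assumption is restrictive.

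Mutual independence is also much more than historical data can establish. Records may describe individuals, pairs, and perhaps triples, but say little about the joint behaviour of hundreds of items. We therefore ask: **what can a fixed design guarantee from statistics of order $t$ alone?** Order one behaves like CGT, and order $n$ is the model of [6]. We determine the hierarchy between them.

As in CGT, the guarantee here belongs to the matrix itself. It must survive when the matrix is published, built into hardware, or reused on populations whose dependencies happen to align with it. If a fresh random matrix can instead be drawn independently of the defectives, then $O(\mu\log n)$ tests suffice without any independence between items.

### A. Related Work

For independent, identically distributed items, the sharp non-adaptive threshold is due to Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [7], and to Bay, Price and Scarlett [8]. The adaptive bounds of [6] were improved in [9], [10]. Structured and correlated priors are treated in [11], [12], where the structure is supplied to the algorithm. Barg and Mazumdar [13] use moment conditions on the *design*, with a uniformly random defective set. We know of no earlier tight bounds for $t$-wise independent defectives.

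The question resembles that of how much independence hashing needs [14]. We use the standard duality between bounded independence and low-degree polynomials [15]. For a single conjunction, the corresponding extremal problem is studied in [16].

Several tools are borrowed. Our converses exhibit *disguised* items, as in [17], [7], [8], and use a change of prevalence related to the one in [7]. Lemma 4 is a crude form of Kim–Vu concentration [18]. Lemma 5 uses a Riesz product, and Lemma 6 uses truncated Gaussian rounding as in [19]. On the algorithmic side, isolating defectives in small blocks is familiar from [20], and our expander decoder uses the unique-neighbour argument of [21].

### B. Contributions

Our main contribution is a converse for arbitrary matrices, arbitrary decoders and non-identical priors. For every fixed order it matches a simple block algorithm up to polylogarithmic factors. For equal priors, the resulting hierarchy is as follows, capped at $n$ and with logarithms omitted.

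| Order $t$ | 1 | 2 | 3 | 4 | 5 | fixed $t\ge3$ |
|---|---|---|---|---|---|---|
| Tests | $\mu^2$ | $\mu^{3/2}$ | $\mu^{3/2}$ | $\mu^{4/3}$ | $\mu^{5/4}$ | $\mu^{t/(t-1)}$ |

Pairwise independence already breaks the quadratic barrier of CGT. The third order does not improve the exponent, and every later order does.

We also let $t$ grow. For equal priors with $\mu=n^\theta$, logarithmic order is necessary and sufficient to meet the entropy within a constant factor. In that regime we also find the optimum within a constant factor when the statistics are one-sided.

## II. Background

### A. Preliminaries

Table I lists the notation. We write $\log$ for the binary logarithm.

**Table I: Nomenclature**

| Notation | Description |
|---|---|
| $\mathbf X$, $S$ | Population vector in $\{0,1\}^n$ and its set of defectives |
| $\mathbf p$ | Probability vector |
| $\mu(A)$, $\mu$ | Mass $\sum_{i\in A}p_i$, and total mass |
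| $H$ | Entropy benchmark $\sum_i h(p_i)$, with $h$ the binary entropy |
| $t$, $T$ | Order of the statistics, and number of tests |
| $T_t$, $T_t^+$ | Optimal number of tests for exact and one-sided statistics |

#### 1) Model and Notations

Unless stated otherwise, $0<p_i\le1/2$ and $\mu\ge1$.

**Definition 1.** The class $\mathcal I_t(\mathbf p)$ consists of all laws of $\mathbf X$ such that
$$\Pr[A\subseteq S]=\prod_{i\in A}p_i\qquad\text{whenever }|A|\le t.$$
The larger class $\mathcal I_t^+(\mathbf p)$ is defined with $\le$ in place of equality.

The first class is $t$-wise independence. The second accommodates inexact statistics, since the $p_i$ can be inflated.

A *scheme* is a fixed list of $T$ subsets, called tests, together with a decoder. The decoder sees which tests meet $S$, and it errs unless it outputs $S$. Let $T_t(\mathbf p)$ be the least $T$ for which some scheme has error probability at most $1/10$ under every law in $\mathcal I_t(\mathbf p)$. Define $T_t^+(\mathbf p)$ in the same way for $\mathcal I_t^+(\mathbf p)$. Then $1\le T_t\le T_t^+\le n$.

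#### 2) Pre-partition Model

Put
$$b_1=2,\qquad b_t=\max\{3,t\}\quad(t\ge2),\qquad \gamma_t=\frac{b_t}{b_t-1}.$$
We will test a set $I$ of items individually and pool the rest.

**Definition 2.** The *order-$t$ cost* of $\mathbf p$ is
$$\Phi_t(\mathbf p)=\min_{I\subseteq[n]}\Big\{|I|+\mu([n]\setminus I)^{\gamma_t}\Big\}.$$

An optimal $I$ consists of the most probable items, so it can be found by sorting. For equal priors, $\Phi_t=\Theta(\min\{n,\mu^{\gamma_t}\})$.

### B. Fundamental Limits

**Theorem 1 (Fixed order).** For every $t\ge1$ there is a constant $C_t$ such that, for every $\mathbf p$,
$$\Phi_t(\mathbf p)\le C_t\,T_t(\mathbf p)\,\big(\log 2T_t(\mathbf p)\big)^{C_t}.$$

The proof is in Appendix A. By duality, a successful scheme has a non-negative polynomial of degree $t$ that bounds its error and has small mean. We make a random item disguised by raising the probabilities of the items that share its tests. We then show that no such polynomial can increase much under this change.

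**Theorem 2 (Growing order).** There is an absolute constant $c>0$ such that, for equal priors and $1\le t\le c\log\mu$,
$$T_t(\mathbf p)\ge c\min\{n,\;t\mu^{1+c/t}\}.$$

**Theorem 3 (One-sided statistics).** There is an absolute constant $c>0$ such that, for equal priors and $2\le t\le\log\mu$,
$$T_t^+(\mathbf p)\ge c\min\{n,\;t\mu^{t/(t-1)}\}.$$

These are proved in Appendices B and C. All three proofs allow randomized decoders. By the minimax theorem, the bounds therefore persist if the decoder, but not the matrix, may depend on the true joint law.

## III. Main Results

We now describe the two algorithms that match these limits.

### A. Block Algorithm

A $d$-disjunct matrix identifies every set of at most $d$ defectives: these are exactly the items that appear in no negative test. Such matrices with $O(d^2\log n)$ rows can be constructed in deterministic polynomial time [4].

Choose an optimal $I$ in Definition 2 and test its items individually. Put $m=\max\{1,\mu([n]\setminus I)\}$. Divide the remaining items into blocks, and give each block its own $d$-disjunct matrix, as follows.

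- **Order 1.** Use one block and $d=\lceil10m\rceil$.
- **Order 2.** Fill blocks greedily, closing each when its mass reaches $\sqrt m$. Use $d=\lceil6\sqrt m\rceil$.
- **Order $t\ge3$.** Put $\lambda=\frac14m^{-1/(t-1)}$, and also test every item with $p_i>\lambda$ individually. Close each block when its mass reaches $\lambda$. Use $d=t-1$.

### B. Expander Algorithm

The design has $w$ layers of $q$ tests. Each item joins one uniformly random test in each layer, independently. The matrix is drawn once and then fixed. The parameters are given in Appendix E.

The decoder keeps a set $K$ of identified defectives and a set $U$ of undecided items. Initially $K$ is empty, and $U$ consists of the items in no negative test. It repeats the following steps until $U$ is empty, and then outputs $K$.

1. Find $i\in U$ having more than $w/2$ tests that contain no other member of $U$. If there is none, stop.
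2. If one of these tests also avoids $K$, add $i$ to $K$.
3. Remove $i$ from $U$.

### C. Upper Bounds on the Number of Tests $T$

**Theorem 4.** For all $\mathbf p$ and $t\ge1$, the block algorithm gives
$$T_t(\mathbf p)=O\big(t^2\,\Phi_t(\mathbf p)\log n\big).$$
Construction and decoding take deterministic polynomial time.

Theorems 1 and 4 together determine $T_t(\mathbf p)$ within a factor $(\log n)^{O(1)}$ for every fixed $t$ and every $\mathbf p$.

**Theorem 5.** Let $\mathbf p\in[0,1]^n$, $\max\{\mu,4\}\le m\le n$, $2\le t\le2\log m$ and $0<\varepsilon<1$. There is a matrix with
$$O\!\left(t\,m\Big(\frac m\varepsilon\Big)^{1/(t-1)}\frac{\log n}{\log m}\right)$$
tests on which the expander decoder has error probability at most $\varepsilon$ under every law in $\mathcal I_t^+(\mathbf p)$.

**Corollary 1.** If $t\ge10+2\log\mu$, then $T_t^+(\mathbf p)=O(H+\mu\log\mu+\log n)$.

For comparison, the block algorithm of [6] assumes mutual independence, and its bound has leading term of order $H\log n$.

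**Corollary 2.** Suppose the priors are equal and $\mu=n^\theta$ for a fixed $0<\theta<1$. Then:

1. $T_t=O(H)$ if and only if $t=\Omega(\log n)$.
2. $T_t^+=\Theta(\min\{n,t\mu^{t/(t-1)}\})$ for $2\le t\le\log\mu$, with constants depending only on $\theta$.

The proofs are in Appendices D–F. The exact logarithmic factors in $T_t$ for fixed $t$ remain open.

## Appendix

An item is *disguised* if every test containing it contains another defective. This event depends only on the other items. If the status of a disguised item is a fair coin independent of the other items, every decoder errs with probability at least $1/2$.

Polynomials on a cube are taken to be multilinear. Thus $f(x)$, for $x\in[0,1]^n$, is the mean of $f$ under the product law with marginals $x$. We write $\partial_A$ for the derivative in all variables of $A$.

We also use the following *mixing principle*. Suppose $p_1',\ldots,p_n'$ are independent with means $p_1,\ldots,p_n$, and that given $\mathbf p'$ the law of $\mathbf X$ lies in $\mathcal I_t(\mathbf p')$. Then the unconditional law lies in $\mathcal I_t(\mathbf p)$. This follows by averaging Definition 1.

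### A. Proof of Theorem 1

Fix $t$, put $b=b_t$, and let $N$ be a large integer. The symbol $\lesssim$ hides a factor $C(\ln N)^C$, where $C$ depends only on $t$.

#### 1) Reductions

**Lemma 1.** Suppose a scheme has error at most $1/10$ on $\mathcal I_t(\mathbf p)$. Let $\rho,N\ge2$, and suppose $\sum_i\min\{1,\rho p_i\}\ge8N$. Then the scheme has error at most $1/5$ on $\mathcal I_t(\mathbf p')$ for some $\mathbf p'\in\{0,1/\rho,1\}^n$ having at least $2N$ entries equal to $1/\rho$.

*Proof.* Draw the $p_i'$ independently with means $p_i$. Use the values $\{0,1/\rho\}$ if $p_i\le1/\rho$, and $\{1/\rho,1\}$ otherwise. Since $p_i\le1/2$,
$$\Pr[p_i'=1/\rho]\ge\tfrac12\min\{1,\rho p_i\}.$$
By Chebyshev's inequality, there are at least $2N$ such entries with probability at least $1/2$. If every such $\mathbf p'$ admitted a law with error above $1/5$, the mixing principle would give a law in $\mathcal I_t(\mathbf p)$ with error above $1/10$. ∎

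**Lemma 2.** Given $T$ tests, a set of $2N$ items and $\kappa>0$, one can delete at most $T(1+\ln2N)/\kappa$ items so that the remaining set $W$ satisfies
$$\sum_{a\ni i}\frac1{|a\cap W|}\le\kappa\qquad(i\in W),$$
where $a$ ranges over tests.

*Proof.* Delete violating items one at a time. The potential $\sum_a\sum_{k=1}^{|a\cap W|}1/k$ starts at no more than $T(1+\ln2N)$. Each deletion lowers it by more than $\kappa$. ∎

#### 2) Non-negative Polynomials

**Lemma 3.** Let $f\ge0$ on $\{0,1\}^R$ have degree at most $t$, and let $\beta\in(0,1/2]^R$. For every $x\in[0,1]^R$,
$$f(x)\le f(\beta)\sum_{A\subseteq R,\ |A|\le t}\ \prod_{j\in A}\beta_j^{-1}.$$

*Proof.* The derivative $\partial_Af(\beta)$ is a signed sum of the conditional means of $f$ given the bits in $A$. These means are non-negative, and each assignment of those bits has probability at least $\prod_{j\in A}\beta_j$. Hence $|\partial_Af(\beta)|\le f(\beta)\prod_{j\in A}\beta_j^{-1}$. Now expand $f$ around $\beta$. ∎

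**Lemma 4.** Let $Z$ be a polynomial of degree at most $t$, with non-negative coefficients, in independent $0/1$ variables. Suppose $\mathbb E\,\partial_BZ\le M$ for every $B$, including $B=\emptyset$. Then $Z\lesssim M$ except with probability $e^{-(\ln N)^2}$.

*Proof.* Given that all variables in a set $B$ equal one, the mean of $Z$ is at most
$$\sum_{B'\subseteq B}\mathbb E\,\partial_{B'}Z\le(|B|+1)^tM.$$
Expanding one factor at a time gives $\mathbb EZ^k\le((kt)^tM)^k$. Apply Markov's inequality with $k=\lceil(\ln N)^2\rceil$. ∎

For $g$ on $\{-1,1\}^V$, write $g(y)=\sum_A\hat g(A)\prod_{j\in A}y_j$. We use the following consequence of hypercontractivity for the uniform measure [22, Theorem 9.22]:
$$\|g\|_2\le e^t\|g\|_1\qquad\text{if }\deg g\le t.\tag{1}$$
For non-negative $g$, we have $\|g\|_1=\hat g(\emptyset)$.

**Lemma 5.** Let $g\ge0$ on $\{-1,1\}^V$ have degree at most $t$, and let $t/2<s\le t$. For $B\subseteq V$, put
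$$[g]_B=\Big(\sum_{A\subseteq B,\ |A|=s}\hat g(A)^2\Big)^{1/2}.$$
If every element lies in at most $D\ge1$ of the sets $B_1,B_2,\ldots$, counted with repetition, then
$$\sum_k[g]_{B_k}\le4se^tD\,\hat g(\emptyset).$$

*Proof.* First suppose the sets are disjoint, and discard those with $[g]_{B_k}=0$. Let $h_k$ be the degree-$s$ part of $g$ supported in $B_k$, normalized so that $\|h_k\|_2=1$.

By (1), the functional $u\mapsto\mathbb E[h_ku]$ has norm at most $e^t$ on the polynomials of degree at most $t$ in $L^1(\{-1,1\}^{B_k})$. By Hahn–Banach, it is represented by a function $\sigma_k$ on $\{-1,1\}^{B_k}$ with $|\sigma_k|\le e^t$. The Fourier coefficients of $\sigma_k$ and $h_k$ agree up to degree $t$. A product of two or more of the $\sigma_k$ therefore has only terms of degree at least $2s>t$. Hence
$$0\le\mathbb E\Big[g\prod_k(1-e^{-t}\sigma_k)\Big]=\hat g(\emptyset)-e^{-t}\sum_k[g]_{B_k}.$$

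In general, select each index independently with probability $1/(2sD)$. From each selected set, remove the elements that lie in another selected set. Given that $k$ is selected, each $s$-subset of $B_k$ survives with probability at least $1/2$. By convexity of the Euclidean norm, the expected value of $[g]$ on the surviving set is at least $[g]_{B_k}/2$. Apply the disjoint case and take expectations. ∎

The next lemma is needed only for $t=3$.

**Lemma 6.** Let $g\ge0$ on $\{-1,1\}^V$ have degree at most three, with $|V|\le2N$, and let $1\le\rho\le N$. Put
$$G(x,y,z)=\sum_{j,k,l\text{ distinct}}\hat g(\{j,k,l\})\,x_jy_kz_l.$$
Let $U_1,U_2,U_3$ be real matrices with a common row set and with columns indexed by $V$. Suppose that:

- every column has Euclidean norm at most $1$;
- each matrix has squared operator norm at most $\rho$;
- every row of $U_2$ and $U_3$ has squared Euclidean norm at most $1/\rho$.

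Then, writing $(U)_i$ for row $i$ of $U$,
$$\Big|\sum_iG\big((U_1)_i,(U_2)_i,(U_3)_i\big)\Big|\lesssim\hat g(\emptyset).$$

*Proof.* We may normalize $\hat g(\emptyset)=1$, so all coefficients have absolute value at most one. Write $g=1+g_1+g_2+g_3$ by degree, and put $\eta=(\ln N)^{-2}$.

Call a random vector *tame* if its coordinates are centred polynomials of degree at most two in a common Gaussian vector, with variances $O(1)$. Such coordinates have exponential tails. A tame $w$ thus satisfies $\eta w\in[-1,1]^V$ except with probability $N^{-\omega(1)}$. Since $g\ge0$ on that cube, Cauchy–Schwarz on the exceptional event gives
$$\mathbb Eg(\pm\eta w)\ge-1.\tag{2}$$

Suppose a tame $w$ has covariance $Q\preceq D\cdot\mathrm{Id}$, where $D\ge1$. Let $w'$ be a centred Gaussian with covariance $\mathrm{Id}-Q/D$. Applying (2) to $w'$ gives $\mathbb Eg_2(w')\ge-2\eta^{-2}$. The form $g_2$ has no diagonal terms, so
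$$\mathbb Eg_2(w)=-D\,\mathbb Eg_2(w')\le2D\eta^{-2}.$$
Applying (2) to $w$ now gives $|\mathbb Eg_3(w)|\lesssim D$. By polarization,
$$|\mathbb EG(x,y,z)|\lesssim D\tag{3}$$
for jointly tame $x,y,z$ whose covariances have operator norm $O(D)$.

For $l=2,3$, split the spectrum of $U_lU_l^\top$ into $[0,1/\rho]$ and the intervals $(\lambda/2,\lambda]$, where $\lambda=2/\rho,4/\rho,\ldots$ and $\lambda\le2\rho$. Give the first interval the parameter $\lambda=1/\rho$. The spectral projection $\Pi$ with parameter $\lambda$ satisfies
$$\|\Pi U_l\|^2\le\lambda,\qquad\Pi_{ii}\le\frac2{\lambda\rho}.$$
The second inequality is trivial for the first interval. For the others it follows from $(\lambda/2)\Pi\preceq U_lU_l^\top$.

Fix such projections $\Pi_2,\Pi_3$, and let $\lambda$ be the larger of their parameters. Let $\xi,\xi'$ be independent centred Gaussians with covariances $\Pi_2,\Pi_3$. With $\circ$ denoting the entrywise product, set
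$$x=\lambda U_1^\top(\xi\circ\xi'),\qquad y=U_2^\top\xi,\qquad z=U_3^\top\xi'.$$
Then
$$\mathbb EG(x,y,z)=\lambda\sum_iG\big((U_1)_i,(\Pi_2U_2)_i,(\Pi_3U_3)_i\big).\tag{4}$$

The covariance of $\xi\circ\xi'$ is $\Pi_2\circ\Pi_3$. By the Schur product theorem it is dominated by the diagonal part of either projection, and hence by $2\,\mathrm{Id}/(\lambda\rho)$. It follows that $x,y,z$ have covariance norms at most $2\lambda$ and coordinate variances at most $4\min\{1,\lambda\}$.

If $\lambda\ge1$, apply (3) directly. If $\lambda<1$, apply it after dividing all three vectors by $\sqrt\lambda$. In both cases $|\mathbb EG(x,y,z)|\lesssim\lambda$. Divide (4) by $\lambda$ and sum over the $O(\log^2N)$ pairs of projections. ∎

#### 3) The Main Estimate

**Proposition 1.** There is a constant $K=K(t)$ such that the following holds for all large $N$. Let $\rho=N^{1/b}(\ln N)^{-K}$, and suppose at least $2N$ entries of $\mathbf p'\in[0,1]^n$ equal $1/\rho$. Then every scheme with $T\le N/(2+2\ln2N)$ tests has error above $1/5$ under some law in $\mathcal I_t(\mathbf p')$.

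*Proof.* The estimates below use only $2\le\rho\le N^{1/b}$, so their hidden factors do not depend on $K$.

**Duality.** Let $\delta$ be the largest error probability over $\mathcal I_t(\mathbf p')$. By linear programming duality, there is a polynomial $f$ of degree at most $t$ that dominates the decoder's error probability at every point of $\{0,1\}^n$ and satisfies $f(\mathbf p')=\delta$. In particular, $f\ge0$.

Apply Lemma 2 with $\kappa=1/2$ to $2N$ items of prior $p=1/\rho$. This gives $W$ with $N\le|W|\le2N$. Fix the variables outside $W$ at their priors, so that $f$ becomes a polynomial on $W$ with $f(p\mathbf1)=\delta$. From now on, intersect all tests with $W$. Every non-empty test then has size at least two.

**Disguising an item.** Put $\Lambda=10\ln N$. A *level* is a power of two $d\in[1,\Lambda\rho]$. Let $\Gamma_d(i)$ consist of $i$ and all items sharing with $i$ a test of size in $(d,2d]$. By Lemma 2, there are at most $d$ such tests. Therefore
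$$|\Gamma_d(i)|\le2d^2,\qquad j\in\Gamma_d(i)\iff i\in\Gamma_d(j).\tag{5}$$

Define $x^{(i)}\in[0,1]^W$ by $x_i^{(i)}=1/2$ and
$$x_j^{(i)}=\min\Big\{1,\ p+\sum_{d:\,j\in\Gamma_d(i)}\frac\Lambda d\Big\}\qquad(j\ne i).$$
Under this product law, each test containing $i$ lacks another defective with probability at most $2e^{-\Lambda}$. For tests larger than $\Lambda\rho$, the term $p$ ensures this. For the others, the added terms do. Thus $i$ is disguised with probability $1-o(1)$, and
$$f(x^{(i)})\ge0.49\qquad(i\in W).\tag{6}$$

Write $x^{(i)}-p\mathbf1=\sum_dv_d^{(i)}$, where $v_d^{(i)}$ is supported on $\Gamma_d(i)$ and has entries in $[0,\Lambda/d]$. For $1\le s\le t$ and levels $d_1\le\cdots\le d_s$, put
$$\Sigma=\sum_{i\in W}\ \sum_{j_1,\ldots,j_s\text{ distinct}}\partial_{\{j_1,\ldots,j_s\}}f(p\mathbf1)\prod_{l=1}^sv_{d_l}^{(i)}(j_l).$$
We will prove
$$|\Sigma|\lesssim\delta\sqrt{N\rho^b}.\tag{7}$$
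There are $O(\log N)$ levels, so Taylor expansion and (7) give
$$\Big|\frac1{|W|}\sum_if(x^{(i)})-\delta\Big|\lesssim\delta\sqrt{\rho^b/N}.$$
For sufficiently large $K$, the left side is at most $\delta$. Then (6) gives $\delta\ge0.245$, as required.

**Restriction to a uniform cube.** Include each item of $W$ in a set $V$ independently with probability $2p$. Obtain $g$ on $\{-1,1\}^V$ from $f$ by substituting $(1+y_j)/2$ for $j\in V$ and zero for the other items of $W$. Multilinearity gives
$$\mathbb E\big[\mathbf1_{A\subseteq V}\,\hat g(A)\big]=p^{|A|}\partial_Af(p\mathbf1).$$
In particular, $\delta_V:=\hat g(\emptyset)$ has mean $\delta$.

A *configuration* is a tuple $(i;j_1,\ldots,j_s)$ with distinct $j_l\in\Gamma_{d_l}(i)$. It is *active* if every $j_l$ lies in $V$. We have $\Sigma=\rho^s\,\mathbb E\Sigma_V$, where
$$\Sigma_V=\sum_{\text{active configurations}}\hat g(\{j_1,\ldots,j_s\})\prod_lv_{d_l}^{(i)}(j_l).$$
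Lemma 3 gives $|\Sigma_V|\le N^{O(t)}\delta$ for every $V$. Events of probability $N^{-\omega(1)}$ therefore contribute negligibly to (7). It suffices to prove, outside such an event, that
$$\rho^s|\Sigma_V|\lesssim\delta_V\sqrt{N\rho^b}.\tag{8}$$

**Counting configurations.** Put $\pi=\prod_ld_l$ and $\nu_l=d_l^2/\rho$. Each configuration has weight $\prod_l v_{d_l}^{(i)}(j_l)\lesssim1/\pi$.

Prescribe the entries $j_l$ for $l$ in a non-empty set $J$. By (5), the expected number of configurations with these entries, and with all other entries in $V$, is at most a constant times
$$M_J=\Big(\min_{l\in J}d_l^2\Big)\prod_{l\notin J}\nu_l.$$
If $|J|=1$, then $M_J=\pi^2\rho^{1-s}$. If $|J|\ge2$, then $M_J\lesssim\pi$, because $\min_Jd_l^2\le\prod_Jd_l$ and $\nu_l\le\Lambda d_l$.

With no entries prescribed, the expectation is $O(N\pi^2\rho^{-s})$. The quantity $N\pi^2\rho^{-s}$ dominates both preceding bounds, since $N\ge\rho^s$. By Lemma 4 and a union bound, we may assume the following.

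- **(a)** There are $\lesssim N\pi^2\rho^{-s}$ active configurations.
- **(b)** Each item is one of the entries $j_l$ in $\lesssim\pi+\pi^2\rho^{1-s}$ active configurations.
- **(c)** For all $i$ and $l$, $|\Gamma_{d_l}(i)\cap V|\lesssim\max\{1,\nu_l\}$.
- **(d)** For every $j$, there are $\lesssim\rho^2\nu_1$ pairs $(i,j')$ with $i\in\bigcup_l\Gamma_{d_l}(j)$ and $j'\in\Gamma_{d_1}(i)\cap V$.

The count in (d) is linear in the indicators of $V$. Its mean is $\lesssim\rho^2\nu_1$, and its coefficients are at most $2d_1^2\le\rho^2\nu_1$.

We prove (8) in four cases.

**Case 1: $s\le t/2$.** By (5), each $s$-set occurs in $\lesssim\rho^2$ configurations. Cauchy–Schwarz, (1) and (a) give
$$|\Sigma_V|\lesssim\pi^{-1}\sqrt{N\pi^2\rho^{-s}}\;\rho\,\delta_V.$$
Thus $\rho^s|\Sigma_V|\lesssim\delta_V\sqrt{N\rho^{s+2}}$. Since $s+2\le\lfloor t/2\rfloor+2\le b$, this proves (8).

**Case 2: $s>t/2$ and $\pi\le\Lambda^s\rho^{b-1}$.** Apply Lemma 5 with one set $\{j_1,\ldots,j_s\}$ for each active configuration. By (b),
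$$\rho^s|\Sigma_V|\lesssim(\rho^s+\pi\rho)\,\delta_V\lesssim\rho^b\delta_V.$$
This proves (8), since $\rho^b\le N$.

The condition on $\pi$ in Case 2 holds whenever $s\le b-1$. It also holds if $s=b$ and $d_2\le\sqrt\rho$. The only remaining possibility is
$$s=t=b\ge3,\qquad\nu_2,\ldots,\nu_t>1.$$
Here it suffices to show $|\Sigma_V|\lesssim\delta_V$.

**Case 3: the remaining possibility with $t\ge4$.** For each $i$ with $\Gamma_{d_1}(i)\cap V\ne\emptyset$, let $B_i=V\cap\bigcup_l\Gamma_{d_l}(i)$. By (5) and (d), each item lies in $\lesssim\rho^2\min\{1,\nu_1\}$ of these sets. By (c), each $i$ has $\lesssim\max\{1,\nu_1\}\prod_{l\ge2}\nu_l$ active configurations.

Apply Cauchy–Schwarz for each $i$, and then Lemma 5. Since $\min\{1,\nu\}\sqrt{\max\{1,\nu\}}\le\sqrt\nu$, we obtain
$$|\Sigma_V|\lesssim\pi^{-1}\rho^2\Big(\prod_l\nu_l\Big)^{1/2}\delta_V=\rho^{2-t/2}\delta_V\le\delta_V.$$

**Case 4: the remaining possibility with $t=3$.** Let $U_l$ be the $W\times V$ matrix with entries $v_{d_l}^{(i)}(j)$. By (5), its column norms are $\lesssim1$. Its squared operator norm is at most the product of its largest row sum and its largest column sum. By (5) and (c), this product is $\lesssim\max\{1,\nu_l\}\lesssim\rho$. For $l=2,3$, its squared row norms are $\lesssim\nu_l/d_l^2=1/\rho$.

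After rescaling the matrices by a polylogarithmic factor, Lemma 6 gives $|\Sigma_V|\lesssim\delta_V$. This completes the proof of (8). ∎

#### 4) Completion of the Proof

Let $T=T_t(\mathbf p)$. Choose $N=\lceil CT\log2T\rceil$, with $C=C(t)$ large enough for Proposition 1 to apply. Lemma 1 then forces
$$\sum_i\min\{1,\rho p_i\}<8N.$$
Take $I=\{i:p_i>1/\rho\}$. Since $\gamma_t=b/(b-1)\le2$,
$$\Phi_t(\mathbf p)\le8N+(8N/\rho)^{\gamma_t}\le8N+64N(\ln N)^{2K}.$$
This proves Theorem 1. ∎

### B. Proof of Theorem 2

Let $T=T_t(\mathbf p)$, and put
$$N=\max\{100T,\lceil\sqrt\mu\rceil\},\qquad\rho=\frac t{100}\,\mu^{1/(200t)}.$$
If $c$ is small enough, then $\mu$ is as large as we need and $\rho\ge4t$. Also,
$$\rho\le(100\rho/t)^t\le N^{1/100}.\tag{9}$$

We show that whenever $2N$ entries of $\mathbf p'$ equal $1/\rho$, some law in $\mathcal I_t(\mathbf p')$ causes error above $1/5$. Lemma 1 then gives $\min\{n,\rho\mu\}<8N$. The left side is at least $\mu>8\lceil\sqrt\mu\rceil$, so $N=100T$ and the theorem follows.

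**Random priors.** Apply Lemma 2 with $\kappa=1+\ln2N$. This gives $W$ with $|W|\ge N$. Intersect all tests with $W$. Give the items of $W$ independent times $\tau_j$, uniform on $[0,\rho]$, and set
$$\beta_j=\begin{cases}1,&\tau_j\le1/4,\\ \dfrac1{64\tau_j^2}+\beta_0,&\tau_j>1/4.\end{cases}$$
Choose $\beta_0$ so that $\mathbb E\beta_j=1/\rho$. Integration gives $0\le\beta_0\le1/5$, so $\beta_j\le1/2$ in the second case. By the mixing principle, we may use any $t$-wise independent law with marginals $\beta_j$, chosen as a function of the times.

The *leader* of a non-empty test $a$ is its earliest member. Let $\tau(a)$ be the leader's time, so that $\mathbb E\tau(a)=\rho/(|a|+1)$. Put $\Lambda=10\ln N$. With probability at least $3/4-o(1)$, all of the following hold:

- $\sum_a|a|\tau(a)\le4\rho T$;
- every test larger than $\Lambda\rho$ has $\tau(a)\le1/4$;
- at most $|W|/8$ items have time at most $1/4$.

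Fix such times. At least $7|W|/8-5T\ge N/2$ items $i$ lead no test and satisfy
$$\tau_i>1/4,\qquad\sum_{a\ni i}\tau(a)\le\rho.$$
For each of these, let $R_i$ consist of $i$ and the leaders of its tests with $\tau(a)>1/4$. Then $|R_i|\le4\rho+1$. By Lemma 2, each item lies in at most $1+\kappa(\Lambda\rho)^2$ of these sets. By (9), a greedy choice gives at least $\sqrt N$ disjoint sets $R_i$.

**The law on one set.** For $R=R_i$, the sum in Lemma 3 is at most
$$Z:=(1+64\rho^2)\Big(\sum_{s\le t}\frac{(8\rho)^s}{s!}\Big)^2\le65\rho^2(8e\rho/t)^{2t}\le N^{1/4}.$$
Let $x,x'\in\{0,1\}^R$ be the two points that equal one on $R\setminus\{i\}$. By Lemma 3, the functional
$$f\longmapsto f(\beta)-\frac{f(x)+f(x')}{2Z}$$
is non-negative on non-negative polynomials of degree at most $t$. By Farkas' lemma, it is represented by a non-negative measure on $\{0,1\}^R$. Adding mass $1/(2Z)$ at each of $x,x'$ gives a $t$-wise independent law with marginals $\beta$.

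Use these laws independently on the disjoint sets, and make all other items independent. With probability at least $1-(1-1/Z)^{\sqrt N}=1-o(1)$, some set is drawn from its two added atoms. For the first such set, the item $i$ is disguised and its status is an independent fair coin. The overall error is at least $3/8-o(1)>1/5$. ∎

### C. Proof of Theorem 3

Since $T_t^+\ge1$, we may assume $\mu\ge8$. Put
$$p=\mu/n,\qquad r=\mu^{1/(t-1)}\ge2,\qquad\rho=c_0\min\{1/p,\;tr\},$$
where $c_0$ is a small absolute constant. Suppose $T\le\rho\mu/2$. We construct a law in $\mathcal I_t^+(\mathbf p)$ with error at least $1/4$.

**Balancing the tests.** For $x\in[0,p]^n$, put
$$\lambda_a=\sum_{j\in a}x_j,\qquad\sigma_j=\sum_{a\ni j}\frac1{\lambda_a+1/(2\rho)}.$$
Brouwer's theorem gives an $x$ with $x_j=p\rho/\max\{\rho,\sigma_j\}$ for every $j$. Since $\sum_jx_j\sigma_j\le T$, at most $n/2$ items have $\sigma_j>\rho$. Let $W$ consist of the others, so that $x_j=p$ on $W$.

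From now on, consider only tests meeting $W$. Each has $\lambda_a\ge1/(2\rho)$, and hence
$$x_j\sum_{a\ni j}\frac1{\lambda_a}\le2\rho p\qquad\text{for every }j.\tag{10}$$

**The law.** Give the items independent exponential times $\tau_j$ with rates $x_j$. Choose $i$ uniformly from $W$, and let $R$ be the set of earliest members of the tests containing $i$. By (10) and Markov's inequality, the event
$$i\notin R,\qquad\sum_{j\in R}\tau_j\le8\rho$$
has probability at least $3/4-2\rho p\ge1/2$. On this event, let $S$ be $R$ or $R\cup\{i\}$ according to a fair coin. Otherwise let $S=\emptyset$. Every decoder errs with probability at least $1/4$.

**The statistics.** Let $|A|=s\le t$. Each time has density at most $p$, so the volume of a simplex gives
$$\Pr[A\subseteq S,\ i\in A]\le p^s\,\frac{2s}\mu\,\frac{(8\rho)^{s-1}}{(s-1)!}.\tag{11}$$

Now suppose $s\ge2$ and $i\notin A\subseteq S$. The latest member $j$ of $A$ is the earliest member of some test $a\ni i$. We have $\Pr[i\in a]\le2\lambda_a/\mu$, and $j$ is earliest in $a$ at time $\tau$ with density $x_je^{-\lambda_a\tau}$. The other members of $A$ must lie outside $a$. Their times are at most $\tau$ and sum to at most $8\rho$, which has probability at most $p^{s-1}\tau(8\rho)^{s-2}/(s-2)!$. Integrating over $\tau$ and using (10) gives
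$$\Pr[A\subseteq S,\ i\notin A]\le p^s\,\frac{4s\rho}\mu\,\frac{(8\rho)^{s-2}}{(s-2)!}.\tag{12}$$

For $1\le u\le t-1$, the inequality $(t\ln2)^u/u!\le2^t$ implies $t^u/u!\le2\cdot3^ur^{t-1-u}$. Consequently,
$$\frac{(8\rho)^u}{u!}\le2(24c_0)^u\mu.$$
For small $c_0$, (11) and (12) therefore sum to at most $p^s$.

For $s=1$, treat times at most $1/2$ separately and use $1\le2\tau$ for later times. The same integration gives
$$\Pr[j\in S]\le\frac{2p}\mu+\frac p2+\frac{8\rho p}\mu\le p,$$
since $tr\le2\mu$. Thus the law belongs to $\mathcal I_t^+(\mathbf p)$. ∎

### D. Proof of Theorem 4

The algorithm succeeds unless some block contains more than $d$ defectives.

For $t=1$, Markov's inequality bounds this probability by $1/10$. The block uses $O(m^2\log n)$ tests.

For $t=2$, there are at most $\sqrt m+1$ blocks, each of mass at most $2\sqrt m$. By pairwise independence, the variances of their defective counts sum to at most $m$. Chebyshev's inequality bounds the error by $m/(4\sqrt m)^2=1/16$. The blocks use $O(m^{3/2}\log n)$ tests.

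For $t\ge3$, at most $m/\lambda$ further items are tested individually. There are at most $m/\lambda+1$ blocks, each of mass at most $2\lambda$. The error is at most
$$\sum_B\frac{\mu(B)^t}{t!}\le\frac{m(2\lambda)^{t-1}}{t!}\le\frac1{24}.$$
The number of tests outside $I$ is $O(t^2m^{t/(t-1)}\log n)$.

Finally, $|I|+m^{\gamma_t}\le\Phi_t+1\le2\Phi_t$. ∎

### E. Proof of Theorem 5

For a large absolute constant $C$, set
$$q=\Big\lceil Cm\Big(\frac m\varepsilon\Big)^{1/(t-1)}\Big\rceil,\qquad k=\Big\lceil\frac{C\log n}{\log m}\Big\rceil,\qquad w=4tk,\qquad u=\lceil8m\varepsilon^{-1/t}\rceil.$$
The number of tests $wq$ is as claimed.

A *collision tuple* consists of distinct items $i,j_1,\ldots,j_{t-1}$ and layers $\ell_1,\ldots,\ell_{t-1}$ such that $i$ and $j_s$ share a test in layer $\ell_s$. Its weight is $p_i\prod_sp_{j_s}$. With positive probability, the matrix has all of the following properties.

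- **(a)** Every non-empty set $U$ with $|U|\le2u$ meets more than $3w|U|/4$ tests.
- **(b)** Any two items share at most $k$ tests.
- **(c)** The collision tuples have total weight at most $2m^t(w/q)^{t-1}$.

For (a), expose the placements of a fixed set of size $v$ one at a time. Failure requires at least $wv/4$ of them to land in an already occupied test. This has probability at most
$$2^{wv}(2u/q)^{wv/4}\le m^{-wv/(4(t-1))}\le n^{-Cv}.$$
A union bound over the sets makes the failure probability small. Property (b) fails with probability at most $n^2(4et/q)^k\le n^2m^{-k/2}$, which is also small. Property (c) fails with probability at most $1/2$, by Markov's inequality.

Fix a matrix satisfying (a)–(c), and any law in $\mathcal I_t^+(\mathbf p)$. Since $u\ge2t$, the $t$-th factorial moment gives
$$\Pr[|S|\ge u]\le(2m/u)^t\le\varepsilon/2.$$

Suppose a defective item shares at least $w/2$ of its tests with other defectives. By (b), we can choose each successive pair $(\ell_s,j_s)$, with a new defective $j_s$, in at least $w/2-tk=w/4$ ways. Thus $S$ contains at least $(w/4)^{t-1}$ collision tuples. By (c) and Markov's inequality, this has probability at most
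$$2m(4m/q)^{t-1}\le\varepsilon/2.$$

Assume neither event occurs. Fewer than $wu$ tests are positive, so (a) implies that the initial set $U$ has size less than $2u$. We check that the decoder maintains $K\subseteq S\subseteq K\cup U$.

By (a), more than $w|U|/2$ tests contain exactly one member of a non-empty $U$. Step 1 therefore finds an item $i$. If one of its private tests avoids $K$, that test is positive and only $i$ can explain it, so $i\in S$. Otherwise $i$ shares more than $w/2$ tests with other defectives, so $i\notin S$. The decoder ends with $K=S$. ∎

### F. Proofs of Corollaries 1 and 2

For Corollary 1, sort the items by increasing prior. Cut them into consecutive blocks indexed by $s=5,6,\ldots$, where block $s$ has mass in $[2^s-1,2^s]$. The last block may have smaller mass.

Apply Theorem 5 to block $s$ with $m=2^s$, order $2s$ and $\varepsilon=2^{-s}$, padding with items of prior zero if needed. The orders used are at most $10+2\log\mu$, and the errors sum to at most $1/16$. A block with $n_s$ items uses $O(2^s\log\max\{n_s,2^s\})$ tests.

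The first block therefore costs $O(\log n)$. For $s>5$, let $p_*$ be the smallest prior in block $s$. Then $n_s\le2^s/p_*$. Block $s-1$ has mass at least $2^{s-2}$, and all its priors are at most $p_*$. Hence
$$2^s\log(2^s/p_*)\le s2^s+4\sum_{i\text{ in block }s-1}p_i\log(1/p_i).$$
Summing over $s$ proves Corollary 1.

For Corollary 2, note that $H=\Theta(\mu\log n)$. If $t=\Omega(\log n)$, Theorem 5 with order $\min\{t,\lfloor\log\mu\rfloor\}$ gives $T_t=O(H)$. If $t=o(\log n)$ along a subsequence, then both $t\mu^{c/t}/\log n$ and $n/H$ tend to infinity. Theorem 2 then gives $T_t/H\to\infty$ along that subsequence. The second assertion follows from Theorem 3, Theorem 5 with $m=\mu$ and $\varepsilon=1/10$, and individual testing. ∎
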